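# Sparse dual solutions of minmax location problems with box targets: Jung constants and core-sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate dual of a minmax location problem assigns a force vector to every target set. We determine how much of the optimal value can be lost when only $k$ of these vectors may be nonzero, for targets that are axis-parallel boxes in $\mathbb R^d$ and distances measured in a $p$-norm, $1\le p<\infty$. For equal weights and $2\le k\le d$, the worst ratio between the optimal value and the best $k$-sparse dual value is, up to absolute constant factors,
$$\left(\frac{d}{k\min\{k,\ln(\mathrm ed/k)\}}\right)^{1/(2p)}.$$
For $k=2$ it is asymptotically equal to $(2d)^{1/(2p)}$. Both statements remain true when $d$ only bounds the dimensions of the boxes and the ambient dimension is arbitrary. If arbitrary positive weights are admitted, the worst ratio in $\mathbb R^d$ is exactly $(d/(k-1))^{1/p}$. Congruent cubes suffice for all the lower bounds in $\mathbb R^d$.

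**Keywords** Minmax location problem · Sylvester problem · Minimal time function · Conjugate duality · Jung constant · Core-set · Helly-type theorem

## 1 Preliminaries

This paper deals with the generalized Sylvester problem, which asks for the smallest ball that meets finitely many target sets [13]. Grad and Wilfer [6] attach to it a conjugate dual whose variables, one for each target, can be read as forces in equilibrium [6, Remark 3.16]. The dual solutions they list in dimensions two and three have only two or three nonzero force vectors, and by Helly's theorem $d+1$ such vectors always suffice in $\mathbb R^d$. Their largest experiments, however, concern axis-parallel cubes in dimensions up to $1000$ [6, Example 4.5], where this bound is of little use. We therefore ask *how much of the optimal value can be certified by $k$ force vectors when the targets are boxes*.

Denote the optimal value by $r$, and by $r_k$ the best dual value attainable with at most $k$ nonzero force vectors. Equivalently, $r_k$ is the largest optimal value of a subproblem with at most $k$ targets.

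For points in a Euclidean space, Jung's theorem [9] and its extension by Henk [8] give $r\le\sqrt{k/(k-1)}\,r_k$ in every dimension; see [2,3] for the connection with core-sets. For general convex targets and $k\le d$ no multiplicative estimate exists, as the facets of a simplex show, and the dimension-free Helly theorem in [1] has an additive error. Gao, Langberg and Schulman [5] proved that finite families of convex sets of dimension at most $\Delta$ in a Euclidean space satisfy
$$r\le 2r_{\Delta+2}. \tag{1}$$
Closest to our work is that of Lee and Schulman [12]. Their algorithm for clustering axis-parallel $\Delta$-flats around two centers rests on a Helly-type estimate of the form $r=O(\Delta^{1/4})\,r_2$, so the exponent $1/4$ for pairs is due to them. As far as we know, neither the best constant for pairs nor the behavior between $k=2$ and $k=\Delta+2$ has been determined, even for axis-parallel flats. Algorithms for box targets, which also model imprecise data, can be found in [16].

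For axis-parallel boxes of dimension at most $\Delta$, equal weights and the Euclidean norm, we prove that
$$r^2\le\big(1+\sqrt{2\Delta+1}\,\big)\,r_2^2 .$$
At $\Delta=0$ this is Jung's dimension-free bound, and for infinitely many $\Delta$ there are boxes with $r^2=(1+\sqrt{2\Delta-1})\,r_2^2$. Our main result is that, in the same setting and for $2\le k\le\Delta$, the supremum of $r/r_k$ has the order $\Phi(\Delta,k)^{1/4}$, where
$$\Phi(\Delta,k):=\frac{\Delta}{k\min\{k,\ln(\mathrm e\Delta/k)\}}.$$
This covers the range between [12] and (1), and determines the optimal size of core-sets for every approximation factor $\alpha\ge2$, up to absolute constants. Both estimates are proved in versions for all $p$-norms with $1\le p<\infty$. The model in [6] also gives each target its own weight. We show that in $\mathbb R^d$ this doubles the exponent, and find the exact constant in that case.

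Section 2 introduces the problem and two auxiliary statements. The upper estimates are proved in Sect. 3 and the matching examples are given in Sect. 4.

Throughout, $p\in[1,\infty)$ is fixed, $p'$ is its conjugate exponent and $\operatorname{dist}_p$ is the distance induced by $\|\cdot\|_p$. The distance between two sets is the infimum of the distances between their points, and on the real line we omit the index $p$. We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $e_1,\dots,e_d$ for the unit vectors, and $\sigma_\Omega(y)=\sup_{z\in\Omega}\langle y,z\rangle$ for the support function of $\Omega$. A *box* is a product of nonempty compact intervals, and its *dimension* is the number of factors that are not singletons. Finally,
$$\kappa_2:=1,\qquad \kappa_p:=2^{p-1}\quad\text{for }p\ne2 .$$

## 2 Minmax location problems with box targets

### 2.1 The sparse dual values

Let $n\ge2$, and consider boxes $\Omega_i=\prod_{j=1}^d I_{ij}$ with $I_{ij}=[a_{ij},b_{ij}]$ and weights $\beta_i>0$, $i\in[n]$. The minimal time function with target $\Omega_i$ and gauge $\beta_i\|\cdot\|_p$ is $\mathcal T_i=\beta_i\operatorname{dist}_p(\cdot,\Omega_i)$. Its $p$-th power is separable:
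$$\mathcal T_i(x)^p=\beta_i^p\sum_{j=1}^d\operatorname{dist}(x_j,I_{ij})^p. \tag{2}$$
The location problem and its dual from [6, Sect. 3.3] are
$$(P)\qquad \min_{x\in\mathbb R^d}\ \max_{i\in[n]}\mathcal T_i(x),$$
$$(D)\qquad \max\Big\{-\sum_{i=1}^n\sigma_{\Omega_i}(y_i):\ \sum_{i=1}^n y_i=0,\ \sum_{i=1}^n\frac{\|y_i\|_{p'}}{\beta_i}\le1\Big\}.$$
For nonempty $S\subseteq[n]$ and $k\ge2$ put
$$r(S):=\min_{x\in\mathbb R^d}\max_{i\in S}\mathcal T_i(x),\qquad r:=r([n]),\qquad r_k:=\max_{1\le|S|\le k}r(S).$$
By [6, Theorem 3.6], $(P)$ and $(D)$ have the same value and the maximum in $(D)$ is attained. Applying this to subfamilies shows that $r_k$ is the value of $(D)$ under the additional constraint that at most $k$ of the $y_i$ are nonzero. The proofs below use only the definition of $r_k$.

Helly's theorem, applied to the sublevel sets of the $\mathcal T_i$, gives
$$r=r_N,\qquad N:=\min\{n,d+1\}. \tag{3}$$
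Pairwise intersecting boxes have a common point, so $r_2=0$ implies $r=0$. We exclude this case from now on. By *equal weights* we mean $\beta_1=\dots=\beta_n=1$, and then
$$2r_2=\max_{i,h\in[n]}\operatorname{dist}_p(\Omega_i,\Omega_h).$$

For equal weights we define two constants:

- $J_p(d,k)$ is the supremum of $r/r_k$ over all finite families of boxes in $\mathbb R^d$;
- $H_p(\Delta,k)$ is the supremum of $r/r_k$ over all finite families of boxes of dimension at most $\Delta$, in spaces of any finite dimension.

Clearly $J_p(d,k)\le H_p(d,k)$.

*Remark 2.1* Our results also apply to products of closed, possibly unbounded intervals, in particular to axis-parallel flats. Let $K=[-M,M]^d$, with $M$ larger than the modulus of every finite endpoint. Projecting a point onto $K$ does not increase its distance to $\Omega_i$ or to $\Omega_i\cap K$, and on $K$ these two distances agree. Hence replacing every $\Omega_i$ by $\Omega_i\cap K$ changes no $r(S)$.

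### 2.2 Random intervals and median centers

The first lemma replaces the variance identity in the classical proof of Jung's theorem.

**Lemma 2.1** *Let $I,I'$ be independent, identically distributed random compact intervals taking finitely many values, and let $\pi$ be the probability that $I$ is not a singleton. Put*
$$g:=\operatorname{dist}(I,I')^p,\qquad v:=\min_{t\in\mathbb R}\mathbb E\operatorname{dist}(t,I)^p,\qquad w:=2^pv .$$
*Then $w^2\le2\,\mathbb Eg^2$ and $(1-\pi)w\le2\kappa_p\,\mathbb Eg$.*

*Proof* Write $I=[a,b]$ and $I'=[a',b']$. The continuous function $t\mapsto\mathbb E(a-t)_+^p-\mathbb E(t-b)_+^p$ changes sign. At one of its zeros $t$ the two expectations have a common value $m$, and $v\le2m$. If $b'<t<a$, then
$$g^2=\big((a-t)+(t-b')\big)^{2p}\ge4^p(a-t)^p(t-b')^p .$$
The symmetric estimate holds on the disjoint event $b<t<a'$. By independence, $\mathbb Eg^2\ge2\cdot4^pm^2\ge w^2/2$.

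Whenever $I'$ is a singleton, $\mathbb E[g\mid I']\ge v$. Thus $\mathbb Eg\ge(1-\pi)v$, which is the second assertion for $p\neq2$.

Let $p=2$ and, without loss of generality, $\pi<1$. Conditionally on $I$ being a singleton, let $z$ be the mean and $V$ the variance of its only point. Put $h:=\mathbb E\big[\operatorname{dist}(z,I)^2\mathbf 1_{\{a<b\}}\big]$, so that $v\le(1-\pi)V+h$. The event that both intervals are singletons contributes $2(1-\pi)^2V$ to $\mathbb Eg$. By Jensen's inequality for the convex function $\operatorname{dist}(\cdot,I)^2$, the event that exactly one is a singleton contributes at least $2(1-\pi)h$. Hence $\mathbb Eg\ge2(1-\pi)v$, as required. $\square$

For $k>2$ we shall work with a center that need not solve $(P)$. Instead, it is a coordinatewise median of a distribution on the boxes farthest from it.

**Lemma 2.2** *There exist $\bar x\in\mathbb R^d$ and a probability distribution $\lambda$ on $[n]$ such that*

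(i) *$\operatorname{dist}_p(\bar x,\Omega_i)=\max_{h\in[n]}\operatorname{dist}_p(\bar x,\Omega_h)$ whenever $\lambda_i>0$;*

(ii) *for every $j\in[d]$,*
$$\lambda\{i:a_{ij}>\bar x_j\}\le\lambda\{i:b_{ij}\le\bar x_j\},\qquad \lambda\{i:b_{ij}<\bar x_j\}\le\lambda\{i:a_{ij}\ge\bar x_j\}.$$

*Proof* Let $K$ be an axis-parallel cube containing all the boxes, and let $\Sigma$ be the simplex of probability distributions on $[n]$. On $K\times\Sigma$ consider the set-valued map
$$(x,\lambda)\mapsto\Big(\operatorname*{argmin}_{z\in K}\sum_i\lambda_i\operatorname{dist}_1(z,\Omega_i)\Big)\times\Big(\operatorname*{argmax}_{\mu\in\Sigma}\sum_i\mu_i\operatorname{dist}_p(x,\Omega_i)\Big).$$
It has a closed graph and nonempty convex values. By Kakutani's theorem [10] it has a fixed point $(\bar x,\lambda)$, which satisfies (i).

Projection onto $K$ increases no distance to a box, and $\operatorname{dist}_1$ is separable. Therefore $\bar x_j$ minimizes $t\mapsto\sum_i\lambda_i\operatorname{dist}(t,I_{ij})$ over $\mathbb R$. The right derivative of this function at $\bar x_j$ is nonnegative and the left derivative is nonpositive. These are the two inequalities in (ii). $\square$

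## 3 Sparse duality results

### 3.1 Location problem with arbitrary weights

We first average the centers of the subproblems obtained by omitting one target. Such an argument is used for containment problems in [3, Theorem 4.1]. Here separability allows us to trim the average in each coordinate.

**Theorem 3.1** *For boxes in $\mathbb R^d$ with arbitrary positive weights and $2\le k\le N$,*
$$r^p\le\frac{N-1}{k-1}\,r_k^p\le\frac d{k-1}\,r_k^p .$$

*Proof* Let $S\subseteq[n]$ have $m\ge3$ elements. For $h\in S$ let $x^h$ be an optimal location for $S\setminus\{h\}$. For each $j$, delete one smallest and one largest of the $m$ numbers $x_j^h$, and let $z_j$ be the mean of the remaining ones.

If $f:\mathbb R\to[0,\infty)$ is convex and $i\in S$, then
$$(m-2)f(z_j)\le\sum_{h\text{ not deleted}}f(x_j^h)\le\sum_{h\in S\setminus\{i\}}f(x_j^h).$$
The second inequality is clear if $i$ was deleted. Otherwise $x^i_j$ lies between the two deleted numbers, so $f(x^i_j)$ is at most the larger of the values of $f$ at them.

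Take $f=\beta_i^p\operatorname{dist}(\cdot,I_{ij})^p$ and sum over $j$. By (2),
$$(m-2)\,\mathcal T_i(z)^p\le\sum_{h\in S\setminus\{i\}}\mathcal T_i(x^h)^p\le(m-1)\,r_{m-1}^p\qquad\forall i\in S .$$
Thus $r_m^p/(m-1)\le r_{m-1}^p/(m-2)$ for $3\le m\le n$, and (3) completes the proof. $\square$

Example 4.1 shows that the factor $d/(k-1)$ cannot be lowered. For equal weights much more is true.

### 3.2 Special case I: equal weights and two force vectors

**Theorem 3.2** *Consider $n$ boxes of dimension at most $\Delta$ in $\mathbb R^d$ with equal weights, and put $Q:=(r/r_2)^p$. Then*
$$Q^2\le2\Big(1-\frac1N\Big)\min\{d,\ \Delta+\kappa_pQ\}. \tag{4}$$
*In particular, $Q^2\le2d^2/(d+1)$ and $Q\le\kappa_p+\sqrt{2\Delta+\kappa_p^2}$.*

*Proof* Scale so that $2r_2=1$. By (3), some $N$ of the boxes have optimal value $r$. Apply the minimax theorem to these boxes, on a cube containing them. It yields a probability distribution $\lambda$, supported on at most $N$ indices, with
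$$r^p=\min_x\sum_i\lambda_i\mathcal T_i(x)^p=\sum_{j=1}^dv_j,\qquad v_j:=\min_t\sum_i\lambda_i\operatorname{dist}(t,I_{ij})^p .$$
With $w_j:=2^pv_j$ we have $Q=\sum_jw_j$.

Let $\xi,\eta$ be independent indices with law $\lambda$. Put $g_j:=\operatorname{dist}(I_{\xi j},I_{\eta j})^p$ and $\varepsilon_j:=\mathbb Eg_j$, and let $\pi_j$ be the probability that $I_{\xi j}$ is not a singleton. The sum $\sum_jg_j=\operatorname{dist}_p(\Omega_\xi,\Omega_\eta)^p$ is at most $1$ and vanishes when $\xi=\eta$. Hence
$$\sum_j\varepsilon_j\le1-\sum_i\lambda_i^2\le1-\frac1N .$$
Moreover, $\sum_j\pi_j\le\Delta$.

Since $g_j\le1$, Lemma 2.1 gives $w_j^2\le2\varepsilon_j$ and $(1-\pi_j)w_j\le2\kappa_p\varepsilon_j$. The first inequality implies
$$Q^2\le d\sum_jw_j^2\le2d(1-1/N).$$
The two together imply
$$w_j^2=\pi_jw_j^2+(1-\pi_j)w_j^2\le2\varepsilon_j(\pi_j+\kappa_pw_j).$$
Taking square roots, summing and applying the Cauchy–Schwarz inequality, we obtain
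$$Q^2\le2\Big(\sum_j\varepsilon_j\Big)\sum_j(\pi_j+\kappa_pw_j)\le2(1-1/N)(\Delta+\kappa_pQ).\qquad\square$$

*Remark 3.1* For $p=2$ and $\Delta=0$, inequality (4) yields $r^2\le\frac{2d}{d+1}r_2^2$, which is Jung's theorem with its exact constant. For Euclidean distances to boxes in $\mathbb R^{1000}$ it shows that two force vectors certify the optimal value within a factor of $6.7$. The factor given by Theorem 3.1 is about $31.6$.

### 3.3 Special case II: equal weights and $k$ force vectors

Let the weights be equal. Take $(\bar x,\lambda)$ from Lemma 2.2 and translate the boxes so that $\bar x=0$. We call the vectors $\omega\in\{\pm e_1,\dots,\pm e_d\}$ *directions*, and put
$$c_\omega(i):=\Big(\min_{z\in\Omega_i}\langle\omega,z\rangle\Big)_+^p,\qquad A_\omega:=\{i:c_\omega(i)>0\},$$
$$B_\omega:=\{i:\sigma_{\Omega_i}(\omega)\le0\},\qquad q_\omega:=\lambda(B_\omega).$$
The boxes indexed by $A_\omega$ pull the center in the direction $\omega$, and those indexed by $B_\omega$ resist such a move. With $\rho:=\max_i\mathcal T_i(0)^p\ge r^p$, Lemma 2.2 becomes
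$$\sum_\omega c_\omega(i)=\rho\quad\text{if }\lambda_i>0,\qquad\qquad\lambda(A_\omega)\le q_\omega\quad\text{for all }\omega . \tag{5}$$

In this subsection all indices are taken from the support of $\lambda$, while $r$ and $r_k$ still refer to the whole family. Directions with $q_\omega=0$ then contribute nothing, by (5), and are omitted.

**Lemma 3.1** *Let $i_1,\dots,i_s,h_1,\dots,h_s$ be indices, repetitions being allowed. Put $m_\omega:=|\{t:i_t\in A_\omega\}|$ and $n_\omega:=|\{t:h_t\in B_\omega\}|$. Then*
$$\frac1s\sum_{t=1}^s\ \sum_{\omega:\,i_t\in A_\omega}c_\omega(i_t)\min\Big\{1,\frac{n_\omega}{m_\omega}\Big\}\le(2r_{2s})^p. \tag{6}$$

*Proof* Let $x$ be an optimal location for these at most $2s$ boxes, and put $x_\omega:=\langle\omega,x\rangle$. For $\omega=\pm e_j$ we have
$$\operatorname{dist}(x_j,I_{ij})\ge\big(c_\omega(i)^{1/p}-x_\omega\big)_+\ \text{ if }i\in A_\omega,\qquad \operatorname{dist}(x_j,I_{hj})\ge(x_\omega)_+\ \text{ if }h\in B_\omega .$$
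The sets $A_{e_j}$ and $A_{-e_j}$ are disjoint, and at most one of $x_{e_j}$, $x_{-e_j}$ is positive. So no coordinate is counted twice when we sum over directions, and
$$\sum_t\sum_{\omega:\,i_t\in A_\omega}\big(c_\omega(i_t)^{1/p}-x_\omega\big)_+^p\le s\,r_{2s}^p,\qquad\sum_\omega n_\omega(x_\omega)_+^p\le s\,r_{2s}^p .$$
For $i_t\in A_\omega$, convexity of the $p$-th power gives
$$c_\omega(i_t)\min\Big\{1,\frac{n_\omega}{m_\omega}\Big\}\le2^{p-1}\Big[\big(c_\omega(i_t)^{1/p}-x_\omega\big)_+^p+\frac{n_\omega}{m_\omega}(x_\omega)_+^p\Big].$$
Summing over these pairs $(t,\omega)$ proves (6). $\square$

Next we choose $i_1,\dots,i_s$ at random from a set that may depend on $h_1,\dots,h_s$.

**Lemma 3.2** *Fix $h_1,\dots,h_s$ and define $n_\omega$ as above. If $0<\theta\le1$ and $F$ is a set of indices with $\lambda(F)\ge\theta$, then an index $\xi$ with law $\lambda$ satisfies*
$$\mathbb E\Big[\sum_\omega c_\omega(\xi)\,\frac{n_\omega}{n_\omega+sq_\omega/\theta}\ \Big|\ \xi\in F\Big]\le(2r_{2s})^p .$$

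*Proof* Draw $i_1,\dots,i_s$ independently from $\lambda(\cdot\mid F)$. Condition on the value of $i_t$, and let $\omega$ be such that $i_t\in A_\omega$. By (5), the conditional mean of $m_\omega-1$ is at most $sq_\omega/\theta$. If $n_\omega\ge1$, then
$$\min\Big\{1,\frac{n_\omega}{m_\omega}\Big\}\ge\frac{n_\omega}{n_\omega+m_\omega-1}.$$
By Jensen's inequality, the conditional mean of the left-hand side is therefore at least $n_\omega/(n_\omega+sq_\omega/\theta)$. This conclusion is trivially true for $n_\omega=0$. Now take expectations in (6). $\square$

**Theorem 3.3** *Consider boxes of dimension at most $\Delta$, where $\Delta\ge1$, with equal weights. Let $k\ge2$ and $s:=\lfloor k/2\rfloor$. For every real $\ell\in[1,s]$,*
$$\Big(\frac r{2r_k}\Big)^p\le33\,\mathrm e^{3\ell}+24\sqrt{\frac{\Delta}{s\ell}} .$$

*Proof* Scale so that $2r_k=1$. Lemma 3.1 with one index of each kind gives
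$$\sum_{\omega:\,h\in B_\omega}c_\omega(i)\le1\qquad\text{for all }i,h. \tag{7}$$
Put $\theta:=\mathrm e^{-3\ell}/4$ and $M:=24\sqrt{\Delta/(s\ell)}$. Since $r^p\le\rho$ and $8/\theta+2\le33\mathrm e^{3\ell}$, it suffices to derive a contradiction from
$$\rho>\frac8\theta+2+M. \tag{8}$$
Call a direction *frequent* if $sq_\omega\ge\theta$, and *rare* otherwise. Let $\xi,\eta_1,\dots,\eta_s$ be independent indices with law $\lambda$.

*Step 1: the frequent directions.* For $h_t=\eta_t$ the number $n_\omega$ is binomial with mean $\mu:=sq_\omega$, and $\mathbb En_\omega^2\le\mu+\mu^2$. If $\omega$ is frequent, the Cauchy–Schwarz inequality yields
$$\mathbb E\frac{n_\omega}{n_\omega+\mu}\ge\frac{(\mathbb En_\omega)^2}{\mathbb E[n_\omega(n_\omega+\mu)]}\ge\frac\mu{1+2\mu}\ge\frac\theta2 .$$
Apply Lemma 3.2 to the set of all indices, with $1$ in place of $\theta$, and average over $\eta_1,\dots,\eta_s$. This gives
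$$\mathbb E\sum_{\omega\text{ frequent}}c_\omega(\xi)\le\frac2\theta. \tag{9}$$

*Step 2: the rare directions.* Let $\omega=\pm e_j$ be rare, so that $q_\omega<1/4$. Every $i$ for which $I_{ij}$ is a singleton belongs to $A_\omega\cup B_\omega$, and by (5) this set has measure less than $1/2$. Hence $I_{\xi j}$ is not a singleton with probability greater than $1/2$. The sum of these probabilities over all $j$ is at most $\Delta$. There are consequently at most $2\Delta$ such coordinates, and at most $4\Delta$ rare directions. By (5),
$$\mathbb E\sum_{\omega\text{ rare},\ \xi\in A_\omega}\frac1{q_\omega}=\sum_{\omega\text{ rare}}\frac{\lambda(A_\omega)}{q_\omega}\le4\Delta. \tag{10}$$
Call an index $i$ *good* if
$$\sum_{\omega\text{ frequent}}c_\omega(i)\le\frac8\theta\qquad\text{and}\qquad\sum_{\omega\text{ rare},\ i\in A_\omega}\frac1{q_\omega}\le16\Delta .$$
By (9), (10) and Markov's inequality, $\xi$ is good with probability at least $1/2$.

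*Step 3: a lower bound for a tail probability.* Say that $\omega$ is *blocked at time $t$* if one of $\eta_1,\dots,\eta_t$ lies in $B_\omega$. Let $Y_t(i)$ be the sum of $c_\omega(i)$ over the rare directions blocked at time $t$. We claim that
$$\mathbb P\big(Y_s(i)>2\big)\ge\tfrac12\mathrm e^{-3\ell}\qquad\text{for every good }i. \tag{11}$$

Fix a good $i$ and write $Y_t=Y_t(i)$. Then $Y_0=0$, and $0\le Y_t-Y_{t-1}\le1$ by (7). Condition on values of $\eta_1,\dots,\eta_{t-1}$ for which $Y_{t-1}\le2$, and denote the conditional expectation by $\mathbb E_{t-1}$. Let $W$ be the set of rare directions $\omega$ with $i\in A_\omega$ that are not blocked at time $t-1$. From (5), (8) and the goodness of $i$ we get $\sum_{\omega\in W}c_\omega(i)\ge M$. Therefore
$$\mathbb E_{t-1}(Y_t-Y_{t-1})^2\ge\sum_{\omega\in W}c_\omega(i)^2q_\omega\ge\frac{\big(\sum_{\omega\in W}c_\omega(i)\big)^2}{\sum_{\omega\in W}1/q_\omega}\ge\frac{M^2}{16\Delta}=\frac{36}{s\ell}.$$
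Since $\mathrm e^y\ge1+y^2/2$ for $y\ge0$, it follows that
$$\mathbb E_{t-1}\,\mathrm e^{\ell(Y_t-Y_{t-1})}\ge\Gamma:=1+\frac{18\ell}s .$$
As $1\le\ell\le s$, Bernoulli's inequality gives $\Gamma^s\ge19^\ell\ge2\mathrm e^{2\ell}$.

Let $\tau$ be the first $t\le s$ with $Y_t>2$, and let $\tau=s$ if there is none. We have shown that
$$X_t:=\mathrm e^{\ell Y_{\min\{t,\tau\}}}\,\Gamma^{-\min\{t,\tau\}}$$
is a submartingale with $X_0=1$. If $Y_s>2$, then $Y_\tau\le3$ and $X_s\le\mathrm e^{3\ell}$. Otherwise $\tau=s$ and $X_s\le\mathrm e^{2\ell}\Gamma^{-s}\le1/2$. Thus
$$1\le\mathbb EX_s\le\mathrm e^{3\ell}\,\mathbb P(Y_s>2)+\tfrac12,$$
which is (11).

*Step 4: the contradiction.* By Steps 2 and 3, $\mathbb P(Y_s(\xi)>2)\ge\theta$. Hence we can fix values $h_1,\dots,h_s$ of $\eta_1,\dots,\eta_s$ for which $F:=\{i:Y_s(i)>2\}$ satisfies $\lambda(F)\ge\theta$. A rare direction blocked at time $s$ has $n_\omega\ge1>sq_\omega/\theta$. Therefore
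$$\sum_\omega c_\omega(i)\frac{n_\omega}{n_\omega+sq_\omega/\theta}\ge\frac{Y_s(i)}2>1\qquad\forall i\in F .$$
This contradicts Lemma 3.2, because $2r_{2s}\le2r_k=1$. $\square$

**Corollary 3.1** *For $2\le k\le\Delta$ one has $H_p(\Delta,k)\le2\big(1100\sqrt{\Phi(\Delta,k)}\big)^{1/p}$.*

*Proof* Put $u:=\Delta/k\ge1$ and $\Phi:=\Phi(\Delta,k)$. In Theorem 3.3 choose $\ell:=\min\{s,\,1+\frac1{12}\ln u\}$. Then $s\ge k/3$ and $\ell\ge\frac1{12}\min\{k,\ln(\mathrm eu)\}$, so $\sqrt{\Delta/(s\ell)}\le6\sqrt\Phi$.

From $\ln(\mathrm eu)\le2\sqrt u$ we get $\Phi\ge\sqrt u/2$, and hence $\mathrm e^{3\ell}\le\mathrm e^3u^{1/4}\le\mathrm e^3\sqrt{2\Phi}$. It remains to note that $33\sqrt2\,\mathrm e^3+144<1100$. $\square$

*Remark 3.2* Step 1 is a sampling argument in the tradition of Maurey [14]. The logarithm is gained by drawing only half of the targets from $\lambda$ and choosing the other half among those that the first half obstructs unusually strongly. This two-stage selection is related to dependent random choice [4]. The factor $\sqrt{s\ell}$ is the one familiar from moment estimates for sums of independent nonnegative random variables [11].

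*Remark 3.3* No bound on $r/r_k$ with $2\le k\le d$ holds for the sums of boxes and Euclidean balls considered in [6, Example 4.2]. Take equal balls centered at the vertices of a regular $d$-simplex, with radius equal to the circumradius of a facet. Any $d$ of them meet but all $d+1$ do not, so $r_d=0<r$.

## 4 Extremal examples

We begin with the sharpness of Theorem 3.1.

*Example 4.1* Let $\Omega_0=[-1,0]^d$ have weight $1$, and let $\Omega_j=e_j+[0,1]^d$, $j\in[d]$, have weight $\beta>d^{1/p}$. For $S\subseteq[d]$ the point $\sum_{j\in S}e_j$ lies in every $\Omega_j$ with $j\in S$, and its distance from $\Omega_0$ is $|S|^{1/p}$. Hence $r_k\le(k-1)^{1/p}$ and $r\le d^{1/p}$.

An optimal location $x$ thus satisfies $x_j\ge1-d^{1/p}/\beta$ for all $j$, so that $r\ge d^{1/p}(1-d^{1/p}/\beta)$. Letting $\beta\to\infty$ and using Theorem 3.1, we find that for $2\le k\le d+1$ the supremum of $r/r_k$ over weighted families of boxes in $\mathbb R^d$ is exactly $(d/(k-1))^{1/p}$.

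The remaining examples have equal weights and use the encoding of complete bipartite graphs by faces of a cube that goes back to Graham and Pollak [7]. For $j\in[d]$ let $U_j,V_j\subseteq[n]$ be disjoint sets with $|U_j|=|V_j|=t\ge1$, and define
$$I_{ij}:=\begin{cases}\{1\},&i\in U_j,\\ \{-1\},&i\in V_j,\\ [-1,1],&\text{otherwise.}\end{cases} \tag{12}$$
Since $|1-y|^p+|1+y|^p\ge2$ for all real $y$, every $x$ satisfies $\sum_i\mathcal T_i(x)^p\ge2td$. Therefore
$$r^p\ge\frac{2td}n. \tag{13}$$

Replacing $\{1\}$ by $[1,3]$ and $\{-1\}$ by $[-3,-1]$ turns these boxes into congruent cubes. Replacing instead $[-1,1]$ by $\mathbb R$ turns them into axis-parallel flats. Neither change affects any $r(S)$, because the distances agree on $[-1,1]^d$ and projection onto this cube does not increase them. We may also raise the ambient dimension by appending factors $[-1,1]$.

*Example 4.2* Suppose that the complete bipartite graphs with sides $U_j,V_j$ partition the edges of the complete graph on $[n]$, so that $dt^2=\binom n2$. Any two of the boxes (12) are then separated in exactly one coordinate, by a gap of length $2$. Hence $r_2=1$.

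Each index lies in $(n-1)/t$ of the sets $U_j\cup V_j$, so $\mathcal T_i(0)^p=(n-1)/t$ for all $i$. This equals the lower bound (13). Consequently
$$Q=r^p=\frac{n-1}t,\qquad Q^2=2d\Big(1-\frac1n\Big),$$
and all the boxes have dimension $\Delta=d-Q$. Equality holds in (4) for each of the following two choices.

(a) Let $t=1$ and $n=m+1$, with one coordinate for every edge. Then $Q=m$, $d=m(m+1)/2$ and $\Delta=m(m-1)/2$.

(b) Let $t\ge1$ and $n=d=2t^2+1$, and use Rosa's cyclic decomposition [15]:
$$U_j=j+\{t,2t,\dots,t^2\},\qquad V_j=j+\{0,1,\dots,t-1\}\pmod n .$$
The differences $at-b$ with $1\le a\le t$ and $0\le b<t$ take each of the values $1,\dots,t^2$ once. Together with their negatives they exhaust the nonzero residues, so every edge is covered exactly once. Here $Q=2t$ and $\Delta=2t^2-2t+1$.

**Theorem 4.1** (Two force vectors) *For all $d\ge1$ and $\Delta\ge0$,*
$$\sqrt{2d}-\frac32<J_p(d,2)^p\le\sqrt{\frac{2d^2}{d+1}},\qquad\sqrt{2\Delta}-\frac12<H_p(\Delta,2)^p\le\kappa_p+\sqrt{2\Delta+\kappa_p^2}.$$
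*If $d=2t^2+1$ and $\Delta=2t^2-2t+1$ for an integer $t\ge1$, then*
$$2(d-1)\le J_p(d,2)^{2p}\le2(d-1)+\frac2{d+1},$$
$$1+\sqrt{2\Delta-1}\le H_2(\Delta,2)^2\le1+\sqrt{2\Delta+1}.$$

*Proof* The upper bounds follow from Theorem 3.2. The largest $m$ with $m(m+1)/2\le d$ exceeds $\sqrt{2d}-3/2$, and the largest $m$ with $m(m-1)/2\le\Delta$ exceeds $\sqrt{2\Delta}-1/2$. So Example 4.2(a) gives the first two lower bounds. Example 4.2(b) gives the other two, since there $2t=\sqrt{2(d-1)}=1+\sqrt{2\Delta-1}$. $\square$

For larger $k$ we use the standard fact that small subgraphs of a random graph are much sparser than the whole graph.

*Example 4.3* Let $2\le k\le d$, $L:=\ln(\mathrm ed/k)$ and $n:=\lceil\sqrt{dk/L}\,\rceil$. Since $1\le L\le d/k$, we have $k\le n\le2\sqrt{dk/L}$. Choose $d$ edges independently and uniformly among the pairs in $[n]$, allowing repetitions.

The number of edges inside a fixed set of $v\le k$ vertices is binomial, with mean at most $dv^2/n^2\le v^2L/k$. By Chernoff's bound it is at least $8Lv$ with probability at most
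$$\Big(\frac{\mathrm ev}{8k}\Big)^{8Lv}\le\Big(\mathrm e^{-8L}\,\frac vk\Big)^v .$$
There are at most $(\mathrm en/v)^v\le(2\mathrm e^Lk/v)^v$ such sets, and $\sum_{v\ge1}(2\mathrm e^{-7L})^v<1$. So there is a multigraph with $n$ vertices and $d$ edges in which any $v\le k$ vertices span at most $8Lv$ edges. Define boxes by (12) with $t=1$, where $U_j$ and $V_j$ consist of the two ends of the $j$-th edge.

Let $|S|\le k$. Every nonempty subset of $S$ induces a subgraph with a vertex of degree at most $16L$. Removing such vertices one at a time, we charge each edge inside $S$ to the end that is removed first. Every vertex is charged at most $16L$ times. Now define $x\in[-1,1]^d$ as follows:

- if the $j$-th edge lies inside $S$, let $x_j$ be the value $\pm1$ prescribed in (12) by its uncharged end;
- if it has exactly one end in $S$, let $x_j$ be the value prescribed by that end;
- otherwise let $x_j=0$.

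Then $\mathcal T_i(x)^p\le2^p\cdot16L$ for every $i\in S$. Together with (13), this gives
$$\Big(\frac{2r}{r_k}\Big)^p\ge\frac{2d}{16nL}\ge\frac1{16}\sqrt{\frac d{kL}}. \tag{14}$$

**Theorem 4.2** ($k$ force vectors) *For $1\le p<\infty$ and $2\le k\le d$,*
$$\frac12\Big(\frac{\sqrt{\Phi(d,k)}}{16}\Big)^{1/p}\le J_p(d,k)\le H_p(d,k)\le2\Big(1100\sqrt{\Phi(d,k)}\Big)^{1/p}.$$
*The lower bound holds already for congruent axis-parallel cubes in $\mathbb R^d$, and also for axis-parallel flats in $\mathbb R^d$.*

*Proof* The upper bound is Corollary 3.1. If $k\ge\ln(\mathrm ed/k)$, the lower bound is (14).

Otherwise $\Phi(d,k)=d/k^2$. Take Example 4.2(a) with the largest $m$ such that $m(m+1)/2\le d$. Then $d<(m+1)(m+2)/2\le3m^2$ and $r^p=m$. Theorem 3.1, applied to subfamilies of at most $k$ boxes, gives $r_k^p\le(k-1)r_2^p=k-1$. Hence $(r/r_k)^p\ge\sqrt{\Phi(d,k)/3}$, which suffices. The last assertion follows from the discussion after (13). $\square$

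A subfamily $S$ with $r\le\alpha\,r(S)$ is called a *core-set* with approximation factor $\alpha$ (cf. [3]). Theorem 4.2 determines how large such a subfamily has to be.

**Corollary 4.1** *Let $p=2$, $\Delta\ge1$ and $\alpha\ge2$. The least $k\ge2$ such that every finite family of boxes of dimension at most $\Delta$, with equal weights, satisfies $r\le\alpha r_k$ lies within absolute constant factors of*
$$\max\Big\{1,\ \frac{\sqrt\Delta}{\alpha^2},\ \frac{\Delta}{\alpha^4\ln\alpha}\Big\}. \tag{15}$$

*Proof* For $A\ge1$ put $\Psi(A):=\max\{1,\sqrt{\Delta/A},\Delta/(A\ln(\mathrm eA))\}$. For $2\le k\le\Delta$ and $u=\Delta/k$ we have $\Phi(\Delta,k)=\max\{\Delta/k^2,\,u/\ln(\mathrm eu)\}$. We claim that
$$k\ge\Psi(A)\ \Longrightarrow\ \Phi(\Delta,k)\le A\ \Longrightarrow\ k\ge\Psi(A)/3 .$$
For the first implication, note that $u\le A\ln(\mathrm eA)$ gives $u/\ln(\mathrm eu)\le A$, both when $u\le A$ and when $u>A$. For the second, $u/\ln(\mathrm eu)\le A$ and $\ln(\mathrm eu)\le2\sqrt u$ give $u\le4A^2$, and hence $u\le A\ln(4\mathrm eA^2)\le3A\ln(\mathrm eA)$.

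By Theorem 4.2, $\frac18\Phi(\Delta,k)^{1/4}\le H_2(\Delta,k)\le67\,\Phi(\Delta,k)^{1/4}$ for $2\le k\le\Delta$. So every admissible $k$ is at least $\Psi((8\alpha)^4)/3$; for $k>\Delta$ this is trivial, as $\Psi\le\Delta$.

Conversely, let $\alpha\ge67$ and $k:=\lceil\Psi((\alpha/67)^4)\rceil+1$. If $k\le\Delta$, then $k$ is admissible by the first implication. If $k>\Delta$, then $k+1$ is admissible by (1). For $2\le\alpha<67$ the quantity (15) has the order $\Delta$, and (1) again suffices. Both values of $\Psi$ used here lie within absolute constant factors of (15). $\square$

*Remark 4.1* Consider a method that maintains a feasible solution of $(D)$, starts at the origin and activates at most one new force vector per iteration. By Theorem 4.2, for Euclidean distances to congruent cubes in $\mathbb R^d$ it needs, in the worst case, a number of iterations at least proportional to $d$ to reach any fixed positive fraction of the optimal value. This obstruction does not apply to the splitting method in [6], which updates all the force vectors at once.

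## 5 Conclusions

For axis-parallel box targets and $p$-norms with $1\le p<\infty$, we have determined the loss caused by restricting the conjugate dual to $k$ nonzero force vectors, $2\le k\le d$. With arbitrary weights the worst ratio in $\mathbb R^d$ is exactly $(d/(k-1))^{1/p}$. With equal weights it has the order $\Phi(d,k)^{1/(2p)}$, it is asymptotically $(2d)^{1/(2p)}$ for $k=2$, and in both statements $d$ may be replaced by a bound on the dimensions of the targets.

Two questions remain open. The first is the exact value of $J_p(d,2)$; for $d=2t^2+1$, Theorem 4.1 confines its $2p$-th power to an interval of length $2/(d+1)$. The second concerns the leading constants for $k\ge3$, which we have not tried to optimize.
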